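# Minimax rates for the proportion in a mixture of a known density and a symmetric one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $g(x)=(1-p)f_0(x)+pf(x-\mu)$, in which $f_0$ is known and $f$ is an arbitrary even density. We assume that $f_0$ is carried by the positive half-line and has a finite mean. The model is then identifiable exactly when no periodization of $f_0$ is symmetric. In that case $p$ can be estimated consistently, uniformly over the whole model, but the minimax risk can decrease arbitrarily slowly. We find its exact order when $f_0$ is chi-square with $\nu$ degrees of freedom, or Fisher with $(\nu,\nu')$ degrees of freedom and $\nu'\ge3$. It is $n^{-1/(\nu+2)}$, unless $\nu$ is a multiple of four, in which case it is $n^{-1/(\nu+4)}$. For these laws the lower bound persists when $p$ and $\mu$ stay in suitable compact sets that exclude $0$.

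**Keywords:** Identifiability, minimax lower bound, mixture, semiparametric, Fisher distribution, wrapped distribution.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density
$$g(x)=(1-p)f_0(x)+pf(x-\mu),\qquad x\in\mathbb R. \tag{1}$$
The density $f_0$ is known, and $\theta=(p,\mu,f)$ ranges over $\Theta=(0,1)\times\mathbb R\times\{\text{even densities}\}$.

Bordes, Delmas and Vandekerkhove (2006), henceforth BDV, proposed this model for the test statistics of a microarray experiment. There $p$ is the proportion of differentially expressed genes. When $J\ge3$ conditions are compared, $f_0$ is a Fisher density with $J-1$ numerator degrees of freedom. BDV gave sufficient conditions for identifiability, which for asymmetric $f_0$ restrict the tails of $f$. They proved consistency and left the rates of convergence open.

Root-$n$ estimators were later obtained, under identifiability and regularity conditions, by Bordes and Vandekerkhove (2010) and Maiboroda and Sugakova (2011). Hohmann and Holzmann (2013) and Ma and Yao (2015) treat extensions of the model, and Xiang *et al.* (2019) give a survey. These results are limit theorems at a fixed $\theta$. Even in parametric mixtures, uniform rates can be slower than pointwise ones (Heinrich and Kahn, 2018).

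The closest lower bounds concern other models. Gadat *et al.* (2020) take $f=f_0$ and describe how the rate deteriorates as $p$ or $\mu$ tends to $0$. Nguyen and Matias (2014) give an impossibility result for uniform $f_0$ without the symmetry assumption; see Patra and Sen (2016) for estimation without symmetry. To our knowledge, the order of
$$\mathcal R_n=\inf_{\hat p}\ \sup_{\theta\in\Theta}\ E_\theta|\hat p-p|$$
has not been determined for any identifiable instance of (1).

We study $\mathcal R_n$ when $f_0$ is carried by $[0,\infty)$ and has a finite mean. We show that it is controlled by the asymmetry that remains when $f_0$ is wrapped around a small circle. This gives a necessary and sufficient condition for identifiability, and identifiable models with arbitrarily slow rates. For the Fisher statistics of BDV, identifiability holds with no tail condition on $f$, and
$$\mathcal R_n\asymp\begin{cases}n^{-1/(J+1)},&J\not\equiv1\pmod 4,\\ n^{-1/(J+3)},&J\equiv1\pmod 4.\end{cases} \tag{2}$$
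As in deconvolution (Fan, 1991), smoothness of the known density makes estimation harder, although (1) contains no convolution.

Section 2 deals with identifiability. Sections 3 and 4 give general lower and upper bounds, and Section 5 gives the exact rates. Section 6 returns to the applications and treats nonnegative statistics. Section 7 lists the remaining gaps. Two lemmas are proved in the appendix.

## 2 Identifiability

We use two assumptions, of which the second implies the first.

**A1.** The density $f_0$ vanishes on $(-\infty,0)$ and has a finite mean $m_0$.

**A2.** The density $f_0$ is that of $\chi^2_\nu$ or of $F(\nu,\nu')$, with integers $\nu\ge1$ and $\nu'\ge3$.

Positive constants $c,C$ depend only on $f_0$ and may change from line to line. The meaning of "$n$ large" also depends only on $f_0$. We write $\varphi$ for the characteristic function of $f_0$, and $\hat f,\hat g$ for those of $f,g$. Define real functions $u_\mu,v_\mu$ by
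$$e^{-it\mu}\varphi(t)=u_\mu(t)+iv_\mu(t).$$

### 2.1 Identifiability and wrapped densities

For $d>0$ let $w_d(x)=\sum_{j\in\mathbb Z}f_0(x+2jd)$. We measure its asymmetry about $\mu$ in two ways:
$$a(\mu,d)=\int_\mu^{\mu+d}|w_d(x)-w_d(2\mu-x)|\,dx,\qquad b(\mu,d)=\sup_I\Big|\int_I\{w_d(x)-w_d(2\mu-x)\}\,dx\Big|,$$
where $I$ runs over intervals of length at most $2d$. Both functions are continuous and $d$-periodic in $\mu$. Put
$$A(d)=\min_\mu a(\mu,d),\qquad B(d)=\min_\mu b(\mu,d).$$
Then $0\le B\le A\le1$, and each vanishes exactly when $w_d$ has a centre of symmetry.

The first lemma writes a density as a difference of two nonnegative symmetric functions, up to its wrapped asymmetry.

**Lemma 1.** *Let $h\ge0$ vanish on $(-\infty,0)$, with $\int h\le1$ and $\int xh(x)\,dx<\infty$. Let $\mu_1=\mu+d\le0$, let $w$ be the $2d$-periodization of $h$, and put*
$$\omega(x)=\{w(x)-w(2\mu-x)\}\mathbf 1_{(\mu,\mu_1)}(x).$$
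*There are functions $s,s_1\ge0$, symmetric about $\mu$ and $\mu_1$ respectively, such that*
$$s_1-s=h-\omega,\qquad \int s\le\int s_1,\qquad 0\le\int s_1-\frac1d\int(x-\mu_1)h(x)\,dx\le2 .$$
*If $h$ vanishes on $(L,\infty)$ for some $L>0$, so do $s$ and $s_1$.*

**Proof.** Let $H(x)=\sum_{j\ge0}h(x+2jd)$, and set
$$s(x)=H(\mu+|x-\mu|+2d),\qquad s_1(x)=H(\mu_1+|x-\mu_1|).$$
For $x>\mu_1$ the difference $s_1-s$ is $H(x)-H(x+2d)=h(x)$. For $x<\mu$ both functions equal $H(2\mu_1-x)$. For $\mu<x<\mu_1$ we have $s(x)=w(x)$ and $s_1(x)=w(2\mu-x)$, because the omitted terms have negative arguments. Finally,
$$\int s=2\int_{\mu_1+d}^\infty H\le2\int_{\mu_1}^\infty H=\int s_1=2\int\Big\lceil\frac{x-\mu_1}{2d}\Big\rceil h(x)\,dx .$$
The assertion on supports follows from the definitions. □

**Theorem 1.** *Under A1, model (1) is identifiable on $\Theta$ if and only if $A(d)>0$ for every $d>0$.*

**Proof.** Suppose that $\theta$ and $\theta_1=(p_1,\mu_1,f_1)$ give the same density. Then
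$$(p_1-p)f_0=p_1f_1(\cdot-\mu_1)-pf(\cdot-\mu).$$
If $p=p_1$ then $\theta=\theta_1$, since a density with two centres of symmetry would be periodic. If $p\ne p_1$, periodize with $d=|\mu_1-\mu|$, or with any $d$ when $\mu=\mu_1$. Both terms on the right become symmetric about $\mu$, so $A(d)=0$.

Conversely, let $a(\mu,d)=0$. Shifting $\mu$ by a multiple of $d$, we may assume that $\mu+2d\le0$. Lemma 1 gives $f_0=s_1-s$ with $s\ne0$. For small $\delta>0$, the numbers $p=\delta\int s$ and $p_1=p+\delta$ lie in $(0,1)$ and satisfy $(1-p)f_0+\delta s=(1-p_1)f_0+\delta s_1$. □

The first half of this proof is the spatial form of an idea in Proposition 2 of BDV, who evaluate characteristic functions at $\pi/(\mu-\mu_1)$. The second half shows that asymmetry of $f_0$ is not enough. For example, a histogram with equal bin widths has a constant periodization, so under A1 it never gives an identifiable model.

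### 2.2 Fisher and chi-square densities

Under A2 put
$$\alpha=\nu/2,\qquad \beta=\begin{cases}\alpha,&4\nmid\nu,\\ \alpha+1,&4\mid\nu.\end{cases}$$

**Lemma 2.** *Under A2 there are $t_0\ge1$ and $\kappa>0$ with the following properties.*

*(i) For all $t\ge t_0$ and $\mu\in\mathbb R$, we have $|\varphi(t)|\le Ct^{-\alpha}$ and $\max\{|v_\mu(t)|,|v_\mu(2t)|\}\ge\kappa t^{-\beta}$.*

*(ii) The model is identifiable, and $cd^\beta\le B(d)\le A(d)\le Cd^\beta$ for $d\le\pi/t_0$.*

**Proof.** (i) The density $f_0$ is that of $\Gamma/Y$, where $\Gamma$ is standard gamma with shape $\alpha$ and $Y>0$ is independent of $\Gamma$, either constant or gamma distributed. Since $(1+iy)^{-\alpha}=1-i\alpha y+O(y^2)$ uniformly in real $y$,
$$\varphi(t)=t^{-\alpha}e^{i\pi\alpha/2}E\big[Y^\alpha(1+iY/t)^{-\alpha}\big]=c_0t^{-\alpha}e^{i\pi\alpha/2}\big(1-ic_1/t+O(t^{-2})\big)$$
with $c_0,c_1>0$. Thus $|\varphi(t)|\asymp t^{-\alpha}$ as $t\to\infty$, and $\varphi(t)$ has argument
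$$\vartheta(t)=\pi\alpha/2-c_1/t+O(t^{-2}). \tag{3}$$
Let $x_k=\vartheta(kt)-kt\mu$. The combination $2x_1-x_2$ does not involve $\mu$, and
$$2|\sin x_1|+|\sin x_2|\ge|\sin(2x_1-x_2)|=\Big|\sin\Big(\frac{\pi\nu}4-\frac{3c_1}{2t}+O(t^{-2})\Big)\Big|\ge ct^{\alpha-\beta}$$
for large $t$. This proves (i).

(ii) For $t=k\pi/d$ with $k\ge1$ an integer, the integral of $\sin(t(x-\mu))\{w_d(x)-w_d(2\mu-x)\}$ over a period is $2v_\mu(t)$. Integration by parts gives
$$|v_\mu(k\pi/d)|\le2k\,b(\mu,d).$$
By (i) with $k$ large, $B(d)>0$ for every $d$, so the model is identifiable. Taking $k=1,2$ gives $B(d)\ge cd^\beta$ for $d\le\pi/t_0$.

Next, (3) implies $|v_0(t)|\le Ct^{-\beta}$. If $\nu\ge2$ then $\beta\ge1$, and the Cauchy–Schwarz inequality and Parseval's identity give
$$a(0,d)^2\le d\int_0^d\{w_d(x)-w_d(-x)\}^2dx=2\sum_{k\ge1}v_0(k\pi/d)^2\le Cd^{2\beta}. \tag{4}$$
If $\nu=1$ then $f_0$ decreases on $(0,\infty)$. For $0<x<d$, the alternating series
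$$w_d(x)-w_d(-x)=f_0(x)-f_0(2d-x)+f_0(2d+x)-\cdots$$
lies between $0$ and $f_0(x)$. Hence $a(0,d)\le\int_0^df_0\le Cd^{1/2}$. □

The exceptional values of $\nu$ have a simple explanation. Near $0$, $f_0$ behaves like a multiple of $x_+^{\alpha-1}$. When $\alpha$ is even, this function is the sum of an even function and a polynomial. Its singularity is therefore symmetric, and the asymmetry comes from the next term.

## 3 A lower bound for the minimax risk

We use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Let $g,g_1$ be two densities of the model with
$$\int\frac{(g-g_1)^2}{g+g_1}\le\frac1{8n}. \tag{5}$$
The left side dominates $\int(\sqrt g-\sqrt{g_1})^2$, so the two laws of the sample are at total variation distance at most $8^{-1/2}$. At one of the two parameters, any estimator therefore has risk at least $\frac12(1-8^{-1/2})|p_1-p|\ge0.3|p_1-p|$.

**Theorem 2.** *Under A1, for every $n\ge1$ and $d>0$,*
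$$\mathcal R_n\ge\frac1{10\,\{3+m_0/d+8\sqrt n\,A(d)\}}.$$

**Proof.** Choose $\mu$ with $a(\mu,d)=A(d)$ and $\mu_1=\mu+d\in(-d,0]$. Apply Lemma 1 with $h=f_0$, so that $\int|\omega|=A(d)$. We shall spread the defect $\omega$ over about $\sqrt n$ successive reflections.

Put $\lambda=1/(4\sqrt n)$ and $q=1-\lambda$. Start from the positive part $z_0=\omega_+$. Let $z_{j+1}$ be the reflection of $z_j$ about $\mu_1$ when $j$ is even, and about $\mu$ when $j$ is odd. The functions
$$e_1^+=\sum_{j\text{ even}}q^j(z_j+z_{j+1}),\qquad e^+=\sum_{j\text{ odd}}q^j(z_j+z_{j+1})$$
are symmetric about $\mu_1$ and $\mu$ respectively, and
$$e_1^+-e^+=\omega_++\lambda\sum_{j\ge0}(-q)^jz_{j+1}.$$
Repeat this for $\omega_-$ with the two centres interchanged, and add the results. We obtain $e,e_1\ge0$, symmetric about $\mu,\mu_1$, with $e_1-e=\omega+\zeta$, where
$$|\zeta|\le\lambda(e+e_1),\qquad\Big|\int\zeta\Big|\le\lambda,\qquad\int(e+e_1)=8\sqrt n\,A(d).$$

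Let $\delta=\frac12\{3+m_0/d+8\sqrt nA(d)\}^{-1}$, and define two parameters by
$$pf(\cdot-\mu)=\delta(s+e),\qquad p_1f_1(\cdot-\mu_1)=\delta(s_1+e_1).$$
Lemma 1 gives $p,p_1\le1/2$. Also $p>0$, since otherwise $f_0=s_1$ would be symmetric about $\mu_1\le0$. We have
$$p_1-p=\delta\Big(1+\int\zeta\Big)\ge\frac{3\delta}4,\qquad g_1-g=\delta\Big(\zeta-f_0\int\zeta\Big).$$
Since $g+g_1\ge f_0+\delta(e+e_1)$, it follows that $|g_1-g|\le\lambda(g+g_1)$. Thus (5) holds, and $\mathcal R_n\ge\delta/5$. □

**Remark 1.** Suppose that $d=d_n\to0$ and $\sqrt nA(d)=O(1/d)$. We may then take $\mu_1\in(-1-d,-1]$ and $\delta$ a small multiple of $d$. The locations lie in $[-3,-1]$, and Lemma 1 gives $p_1\ge\delta/d$, so both proportions stay in a fixed compact subset of $(0,1)$. The lower bound is still of order $d$.

We may also replace $f,f_1$ by even, smooth, compactly supported densities at $L^1$ distance $o(1/n)$. Under A2 these satisfy the tail condition in Proposition 3(i) of BDV. We claim no uniform bound on their supports or derivatives.

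**Corollary 1.** *For every sequence $\epsilon_n\to0$ there is a bounded nonincreasing density $f_0$ on $[0,1]$ for which the model is identifiable and $\mathcal R_n\ge\epsilon_n$ for all large $n$.*

**Proof.** Choose $n_1<n_2<\cdots$ with $\epsilon_n\le2^{-j}/120$ for $n\ge n_j$. Let
$$f_0=\sum_{k\ge0}c_k2^k\mathbf 1_{[0,2^{-k}]},$$
where the $c_k$ are positive, sum to $1$, and satisfy $\sum2^kc_k<\infty$ and $\sum_{k>j}c_k\le n_{j+1}^{-1/2}$ for $j\ge1$.

On the circle $\mathbb R/2d\mathbb Z$, the jumps of $w_d$ accumulate only at $0$, and only from the right. No reflection preserves such a set, so the model is identifiable.

For $d=2^{-j-1}$, the terms with $k\le j$ have constant periodizations. Hence $A(d)\le n_{j+1}^{-1/2}$. Since $m_0\le1/2$, Theorem 2 gives $\mathcal R_n\ge1/\{10(11+2^j)\}\ge\epsilon_n$ for $n_j\le n<n_{j+1}$. □

## 4 Estimating the proportion by minimum distance

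In the manner of Yatracos (1985), we compare measures on a class of sets suited to the problem. A *comb* is a set
$$K=\bigcup_{j=1}^l\big((y,z]+jh\big),\qquad l\le4n,\quad h\ge z-y.$$
For a finite signed measure $M$ let
$$\|M\|_n=\max\Big\{\sup_{K\text{ comb}}|M(K)|,\ \max_{k=1,\dots,n}\Big|\int e^{ikx}dM(x)\Big|\Big\}.$$

For fixed $l$, the trace of a comb on $n$ points is determined by the signs of $2ln$ affine functions of $(y,z,h)$. The total number $S_n$ of traces is therefore $O(n^7)$. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation larger than $\epsilon$ by $8S_ne^{-n\epsilon^2/32}$ (Devroye *et al.*, 1996, Theorem 12.5). Hoeffding's inequality handles the $n$ Fourier coefficients.

Let $G_n$ be the empirical measure, $G_\theta$ the law (1), and $\eta=C_0\sqrt{\log n/n}$ with $C_0$ a large absolute constant. It follows that
$$\mathcal C_n=\{\theta\in\Theta:\|G_n-G_\theta\|_n<\eta\}$$
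contains the true parameter with probability at least $1-1/n$. This set is open when $f$ carries the $L^1$ topology. All choices from it can thus be made measurably, within a fixed countable dense subset of $\Theta$.

**Lemma 3.** *Assume A1 and identifiability, and let $n$ be large. If $\theta,\theta_1\in\mathcal C_n$ and $d=|\mu_1-\mu|$, then*
$$|p_1-p|\le C(d+\eta).$$
*If moreover $d\ge\eta$, then $|p_1-p|\,B(d)\le C\eta$.*

**Proof.** The function $\sigma=p\hat f$ is real and bounded by $1$, and
$$\operatorname{Im}\{e^{-it\mu_1}(\hat g-\hat g_1)(t)\}=(p_1-p)v_{\mu_1}(t)-\sigma(t)\sin(t(\mu_1-\mu)). \tag{6}$$
As $w_\pi$ has no centre of symmetry, for each $y$ there is an integer $k\ge1$ with $v_y(k)\ne0$. By periodicity and compactness, $\inf_y\max_{k\le k_0}|v_y(k)|>0$ for some $k_0$. The first bound follows from (6) at $t=1,\dots,k_0$.

For the second, fix $I=(y,z]$ of length at most $2d$, and put $\tilde I=I+2d\mathbb Z$. Let $j_0,j_1$ be the indices of the cells $(y+2jd,y+2(j+1)d]$ that contain $0$ and $2\mu$. Define
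$$\rho=\sum_j\max_{l=0,1}\Big(1-\frac{|j-j_l|}n\Big)_+\mathbf 1_{I+2jd},\qquad\psi(x)=\rho(x)-\rho(2\mu-x).$$
Each set $\{\rho>x\}$ with $x\ge0$ is a disjoint union of at most two combs. Hence $|\int\psi\,(g-g_1)|\le8\eta$.

The function $\psi$ is odd about $\mu$. Since $|\rho(x+2d)-\rho(x)|\le1/n$, we also have $|\psi(x)+\psi(2\mu_1-x)|\le2/n$. Therefore
$$|p_1-p|\,\Big|\int\psi f_0\Big|\le8\eta+1/n.$$
At each of the points $x$ and $2\mu-x$, $\rho$ differs from $\mathbf 1_{\tilde I}$ by at most $(1+|x|/(2d))/n$. Consequently
$$\Big|\int\psi f_0-\int_I\{w_d(x)-w_d(2\mu-x)\}dx\Big|\le\frac{2+m_0/d}n\le C\eta.$$
Taking the supremum over $I$ finishes the proof. □

**Theorem 3.** *Under A1, $\mathcal R_n\to0$ if and only if the model is identifiable. In that case, for $n\ge2$,*
$$c\,\sup_{d>0}\min\Big\{1,d,\frac{n^{-1/2}}{A(d)}\Big\}\ \le\ \mathcal R_n\ \le\ C\,\sup_{d>0}\min\Big\{1,d,\frac{(\log n/n)^{1/2}}{B(d)}\Big\}.$$

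**Proof.** Theorem 2 gives the lower bound. Together with Theorem 1, it also shows that $\inf_n\mathcal R_n>0$ when the model is not identifiable.

In the identifiable case, estimate $p$ by the proportion of any element of $\mathcal C_n$, or by $1/2$ if this set is empty. Lemma 3 gives the upper bound. Indeed, the supremum on the right is at least $c\eta$ (take $d=1$), which covers both the case $d<\eta$ and the event $\theta\notin\mathcal C_n$. The bound tends to $0$ because $\inf_{d\ge d_0}B(d)>0$ for every $d_0>0$, by Lemma 4 in the appendix. □

## 5 Exact rates

Under A2, Theorem 3 and Lemma 2 determine $\mathcal R_n$ up to a logarithm. We now remove this factor.

**Theorem 4.** *Under A2,*
$$\mathcal R_n\asymp n^{-1/(2\beta+2)}=\begin{cases}n^{-1/(\nu+2)},&4\nmid\nu,\\ n^{-1/(\nu+4)},&4\mid\nu.\end{cases}$$

The logarithm comes from examining many periods at once. A fixed coarse grid of locations would avoid it, but would create a bias where $\hat f$ is large. We therefore let the data position the grid, with a stopping rule in the spirit of Lepskii (1990). We then compare the grid points in pairs, as in Le Cam (1973) and Birgé (1983).

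**Proof.** Put $r=n^{-1/(2\beta+2)}$, so that $n^{-1/2}=r^{1+\beta}$. Theorem 2 with $d=r$ gives $\mathcal R_n\ge cr$.

Since $\mathcal R_n$ is nonincreasing, it suffices to attain risk $Cr$ from four independent blocks of $n$ observations, with $n$ large. Let $\theta$ be the true parameter and $\sigma=p\hat f$.

**Step 1: localization.** Construct $\mathcal C_n$ from block 1. The event $\theta\notin\mathcal C_n$ contributes at most $1/n$ to the risk. We condition on this block and assume that $\theta\in\mathcal C_n$.

If all proportions in $\mathcal C_n$ are within $r$ of each other, return any of them. Otherwise choose $\theta_1,\theta_2\in\mathcal C_n$ with $|p_1-p_2|>r$.

Consider two elements of $\mathcal C_n$ whose proportions differ by more than $r/2$, and let $d$ be the distance between their locations. By Lemma 3, either $d<\eta$ or $B(d)\le C\eta/r=o(1)$. Lemmas 2 and 4 then give
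$$d\le D:=Cr(\log n)^{1/(2\beta)},$$
where we may assume $D\ge r$. This applies to $\theta_1$ and $\theta_2$, and also to $\theta$ and one of them. Hence $|\mu-\mu_j|\le2D$ for $j=1,2$.

Put $\Lambda=[\mu_1-3D,\mu_1+3D]$. Let $Q=r\mathbb Z\cap[0,1]$ if $4\nmid\nu$, and $Q=\{p_1,p_2\}$ if $4\mid\nu$. There is $q^*\in Q$ with
$$|q^*-p|\le r^{1+\beta-\alpha}.$$
This is immediate in the first case, and is Lemma 5 of the appendix in the second.

**Step 2: frequencies and noise.** For $\ell=2,3,4$, write the empirical characteristic function of block $\ell$ as $\hat g+\varepsilon_\ell$. Then $E|\varepsilon_\ell(t)|^6\le Cn^{-3}$ for each $t$. Define the statistics
$$Z_\ell(q,t)=\hat g(t)+\varepsilon_\ell(t)-(1-q)\varphi(t).$$
By Lemma 2(i) and the choice of $q^*$,
$$Z_\ell(q^*,t)=e^{it\mu}\sigma(t)+\varepsilon_\ell(t)+O(rt^{-\beta}),\qquad t_0\le t\le2\pi/r. \tag{7}$$
For $m\ge0$ let $h_m=2^{-m}r$, and consider the increasing finite sets
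$$T_m=\{\pi/d,\ 2\pi/d:\ d\in h_m\mathbb Z,\ r\le d\le\pi/t_0\}.$$
With $C_1\ge1$ a large constant, put
$$W=C_1+\sup_{m\ge0}2^{-m/2}\max_{t\in T_m}t^{1+\beta}\big(|\varepsilon_2(t)|+|\varepsilon_4(t)|\big).$$
Since $\sum_{t\in T_m}(rt)^{4+4\beta}\le C2^m$, we have $EW^4\le C+C\sum_m2^{-m}\le C$. By (7),
$$t^{1+\beta}\big||Z_2(q^*,t)|-|\sigma(t)|\big|\le2^{m/2}W,\qquad t\in T_m. \tag{8}$$

**Step 3: a sparse list of candidates.** For $q\in Q$, let $m(q)$ be the first $m\ge0$ such that
$$\max_{t\in T_m}t^{1+\beta}|Z_2(q,t)|\le2^m. \tag{9}$$
It exists because the left side is bounded in $m$. If $m(q)\ge1$, use block 2 to choose $\tau(q)\in T_{m(q)-1}$ with $\tau(q)^{1+\beta}|Z_2(q,\tau(q))|>2^{m(q)-1}$.

A *candidate* is a pair $(q,y)\in Q\times\Lambda$ such that either $y\in r\mathbb Z$, or $m(q)\ge1$ and
$$\tau(q)\,y\equiv\arg Z_3(q,\tau(q))\pmod\pi, \tag{10}$$
with the convention $\arg0=0$. For each $q$, an interval of length $r$ contains at most five such $y$.

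Let $\xi^*=(q^*,y^*)$ be a candidate with $y^*$ nearest to $\mu$. Then $|y^*-\mu|\le r$. Write $m=m(q^*)$ and $\tau=\tau(q^*)$. Put $V=C_1+\tau^\beta|\varepsilon_3(\tau)|/r$, or $V=C_1$ if $m=0$. Since $\tau\le2\pi/r$ does not depend on block 3, $EV^2\le C$. We claim that
$$|y^*-\mu|\le C(W^2+V)h_m. \tag{11}$$

If $2^{m/2}\le4W$, this follows from $r=2^mh_m$. Otherwise $m\ge1$, and (8) gives $\tau^{1+\beta}|\sigma(\tau)|\ge2^{m-2}$. Let $y$ be the solution of (10) nearest to $\mu$. Then $\tau|y-\mu|\le\pi/2$, and (7) yields
$$\frac2\pi\,\tau|y-\mu|\,|\sigma(\tau)|\le|\sigma(\tau)\sin(\tau(y-\mu))|\le Vr\tau^{-\beta}.$$
Thus $|y-\mu|\le2\pi Vh_m$. Either $y\in\Lambda$ or $|y-\mu|>r$, so $|y^*-\mu|\le|y-\mu|$. This proves (11).

By (8) and (9), $t^{1+\beta}|\sigma(t)|\le2^{m+1}W$ on $T_m$. Combining this with (11), and using $|y^*-\mu|\le r$ at $t_0$ and $2t_0$, we get
$$t^{1+\beta}|\sigma(t)|\,|y^*-\mu|\le C(W^3+WV)\,r,\qquad t\in T_{m(q^*)}\cup\{t_0,2t_0\}. \tag{12}$$

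**Step 4: pairwise comparison.** To candidates $\xi=(q,y)$ and $\xi'=(q',y')$ we attach two frequencies. If $|y-y'|<r$, let $T(\xi,\xi')=\{t_0,2t_0\}$. Otherwise put $m=\min\{m(q),m(q')\}$, round $|y-y'|$ down to a multiple $d$ of $h_m$, and let $T(\xi,\xi')=\{\pi/d,2\pi/d\}$. This set lies in $T_m$, because $r\le d\le6D\le\pi/t_0$. Define
$$\Delta(\xi,\xi')=\max_{t\in T(\xi,\xi')}t^\beta\big|\operatorname{Im}\{e^{-ity}Z_4(q,t)\}\big|.$$
Then
$$\kappa|q-q'|\le\Delta(\xi,\xi')+\Delta(\xi',\xi)+CWr. \tag{13}$$

To prove this, assume by symmetry that $m(q)\le m(q')$, and start from
$$(q'-q)v_{y'}(t)=\operatorname{Im}\{e^{-ity'}Z_4(q',t)\}-\operatorname{Im}\{e^{-ity'}Z_4(q,t)\}.$$
Suppose that $|y-y'|\ge r$. At the two chosen frequencies, $e^{-ity'}$ is within $th_m$ of one of $\pm e^{-ity}$. After multiplication by $t^\beta$, this substitution changes the last term by at most
$$h_mt^{1+\beta}|Z_4(q,t)|\le h_m(2^m+2^{m/2}W)\le2Wr,$$
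where we used (9) and $Z_4-Z_2=\varepsilon_4-\varepsilon_2$. If $|y-y'|<r$, the change is at most $Cr$ because $|Z_4|\le2$. Lemma 2(i) now gives (13).

Let $(\hat p,\hat y)$ minimize, over the finitely many candidates,
$$U(\xi)=\max_{\xi'}\big\{\Delta(\xi,\xi')-\tfrac\kappa4|q-q'|\big\}.$$
Applying (13) to this minimizer and $\xi^*$ gives
$$\tfrac\kappa2|\hat p-q^*|\le2U(\xi^*)+CWr. \tag{14}$$

**Step 5: the risk.** By (7) and (12), $U(\xi^*)\le C(W^3+WV)r+rY$, where
$$Y=\max_{\xi'}\ \max_{t\in T(\xi^*,\xi')}\Big(\frac{t^\beta|\varepsilon_4(t)|}r-\frac{\kappa|q'-q^*|}{4r}\Big)_+.$$
Condition on the first three blocks. This fixes the candidates and their frequencies. Group the candidates according to
$$j=\lfloor|y'-y^*|/r\rfloor,\qquad k=\lfloor|q'-q^*|/r\rfloor.$$
Each group has bounded size, and its frequencies satisfy $t\le C/((1+j)r)$. Hence $N=t^\beta|\varepsilon_4(t)|/r$ has $L^6$ norm at most $C(1+j)^{-\beta}$. Using $(N-x)_+^4\le\min\{N^4,N^6/x^2\}$ for $x\ge0$, we obtain
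$$EY^4\le C\sum_{j,k\ge0}(1+j)^{-4\beta}(1+k)^{-2}\le C,$$
since $\beta\ge1/2$. With (14) and the moment bounds on $W$ and $V$, this gives $E|\hat p-p|\le Cr$ uniformly in $\theta$. □

## 6 Applications

### 6.1 Microarray data and training data

With $J\ge3$ conditions and $R\ge2$ repetitions, the null law in Section 6.1 of BDV is $F(J-1,J(R-1))$. It satisfies A2, so Theorem 4 gives (2). The rate does not depend on $R$, and it is not monotone in $J$.

| $J$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Order of $\mathcal R_n$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/8}$ | $n^{-1/7}$ | $n^{-1/8}$ | $n^{-1/9}$ | $n^{-1/12}$ |

The lower bounds also hold in the training data problem of BDV, whatever the size of the independent training sample, since that sample has the same law under both hypotheses.

### 6.2 Nonnegative statistics

The alternatives used in Theorem 2 put mass on negative values, which a Fisher statistic cannot take. Excluding them does not restore the parametric rate.

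Fix any $L_0>0$. Let $\mathcal R_n^+$ be the minimax risk over the parameters for which $\mu\ge L_0$ and $f$ vanishes outside $[-\mu,\mu]$.

**Proposition 1.** *Assume A2 with $\nu\ge2$. For $n$ larger than a threshold depending on $f_0$ and $L_0$,*
$$\mathcal R_n^+\ge c\,n^{-1/(2\beta+2)}(\log n)^{-\beta/(\beta+1)}$$
*in the chi-square case, and*
$$\mathcal R_n^+\ge c\,n^{-\gamma},\qquad\gamma=\frac{\nu'+4\beta}{2(\nu'+4\beta+\beta\nu')}<\frac12,$$
*in the Fisher case.*

**Proof.** Let $d$ be small and let $L\ge L_0$ be a large multiple of $d$. Put $P_L=\int_L^\infty f_0$, and let $w$ be the $2d$-periodization of $f_0\mathbf 1_{[0,L]}$. The function
$$h(x)=f_0(x)\mathbf 1_{[0,L]}(x)\min\{1,w(-x)/w(x)\}$$
has the even periodization $\min\{w(x),w(-x)\}$.

Apply Lemma 1 to $h(L-\cdot)$ with centres $-d$ and $0$, for which $\omega=0$, and reflect back. We obtain $h=s_1-s$, where $s,s_1$ are nonnegative, nonzero, and symmetric about $L+d$ and $L$. They vanish on $(-\infty,0)$ and have mass at most $2L/d$.

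With $\delta=d/(4L)$, take $\delta s$ and $\delta s_1$ as the weighted unknown components. Then $p,p_1\le1/2$, $p_1-p=\delta\int h$, and $g_1-g=\delta(h-f_0\int h)$. As $g+g_1\ge f_0$, the left side of (5) is at most $\delta^2S$, where
$$S=\int_0^\infty(1-h/f_0)^2f_0=P_L+\int_{-d}^d\frac{(w(x)-w(-x))_+^2}{w(x)}\,dx.$$
We have $(y-z)_+^2/y\le4(\sqrt y-\sqrt z)^2$ and $\int_{-d}^d(\sqrt{w_d}-\sqrt w)^2\le P_L$. Moreover $f_0$ has bounded variation, so $w_d\ge1/(4d)$ for small $d$. Thus (4) gives
$$S\le CP_L+Cd\int_0^d\{w_d(x)-w_d(-x)\}^2dx\le C(P_L+d^{2\beta}).$$
In particular $\int h\ge1-\sqrt S\ge1/2$.

It follows that $\mathcal R_n^+\ge cd/L$ whenever $P_L\le Cd^{2\beta}$ and $nd^{2\beta+2}/L^2$ is sufficiently small. In the chi-square case, take $L$ close to a large multiple of $\log n$, and $d$ a small multiple of $(\log^2n/n)^{1/(2\beta+2)}$. In the Fisher case $P_L\le CL^{-\nu'/2}$. Take $L\asymp d^{-4\beta/\nu'}$, and $d$ a small multiple of $n^{-1/(2+2\beta+8\beta/\nu')}$. □

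Since $\mathcal R_n^+\le\mathcal R_n$, the exponent in the chi-square case is exactly that of Theorem 4. The proposition needs unbounded locations. If in addition $\mu\le L$ for a known $L$, then the frequency of $\{X_i>2L\}$ yields a root-$n$ estimator of $p$.

## 7 Discussion and concluding remarks

Under A1, identifiability on $\Theta$ is equivalent to uniformly consistent estimation of $p$, but it implies no rate. For Fisher and chi-square densities, the exact rate comes from pairs of almost indistinguishable mixtures with nearby centres. These pairs change with $n$, so there is no conflict with the pointwise central limit theorems cited in Section 1.

Several gaps remain. The bounds of Theorem 3 use two different measures of asymmetry, and we have matched them only under A2. We do not know whether the Fisher exponent in Proposition 1 is sharp. Densities on the whole line are not covered, because the positivity in Lemma 1 uses the half-line. Finally, the estimator of Section 5 is designed to attain the rate, and we have not studied how to compute it efficiently.

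## A Technical results

**Lemma 4.** *Assume A1 and identifiability. Then $\inf_{d\ge d_0}B(d)>0$ for every $d_0>0$.*

**Proof.** By periodicity we may take $|\mu|\le d/2$. Write the intervals in the definition of $b$ as $(yd,zd]$ with $0\le z-y\le2$. By dominated convergence, $b$ is then a supremum of continuous functions of $(\mu,d)$. It is thus lower semicontinuous. Being positive, it is bounded away from $0$ on $\{d_0\le d\le d_1,\ |\mu|\le d/2\}$ for every $d_1$.

Let $P_0$ be the law with density $f_0$, and put
$$b_\infty(\mu)=\sup_I|P_0(I)-P_0(2\mu-I)|,$$
where $I$ runs over all intervals. This function is continuous and tends to $1$ as $|\mu|\to\infty$. It is positive because $f_0$ has no centre of symmetry. Hence $\inf b_\infty>0$.

Intersecting $I$ with $[\mu-d,\mu+d]$, which contains $[-d/2,d/2]$, gives
$$b(\mu,d)\ge b_\infty(\mu)-2P_0((d/2,\infty)).$$
This settles all large $d$. □

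**Lemma 5.** *Assume A2 with $4\mid\nu$, and let $r,D$ be as in the proof of Theorem 4. Let $\theta,\theta_1,\theta_2\in\mathcal C_n$ satisfy $|p_1-p_2|>r$ and $|\mu_j-\mu|\le2D$ for $j=1,2$. Then $\min_j|p_j-p|\le r^2$ for large $n$.*

**Proof.** We first find $k_1$ such that, for all real $\mu,X,Y$,
$$\max_{k=1,\dots,k_1}|Xv_\mu(k)/k-Yu_\mu(k)|\ge c(|X|+|Y|). \tag{15}$$
By homogeneity, periodicity in $\mu$ and compactness, it is enough to exclude $Xv_\mu(k)/k=Yu_\mu(k)$ for all $k\ge1$ with $(X,Y)\ne0$. If $Y=0$, this would make $w_\pi$ symmetric. If $Y\ne0$, it would give $u_\mu(k)/|\varphi(k)|\to0$. By (3), and since $\alpha$ is even, this means $\cos(k\mu)\to0$. That contradicts $\cos(2k\mu)=2\cos^2(k\mu)-1$, so (15) holds.

Put $\delta_j=p_j-p$ and $d_j=\mu_j-\mu$. If some $|d_j|\le\eta$, Lemma 3 gives $|\delta_j|\le C\eta\le r^2$. Otherwise it gives $|\delta_j|\le C|d_j|$ for both $j$.

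Fix $k\le k_1$, and write $u=u_\mu(k)$, $v=v_\mu(k)$ and $\tau_j=\tan(kd_j)$. Dividing (6) by $\cos(kd_j)$ yields
$$\delta_jv-\{\sigma(k)+\delta_ju\}\tau_j=O(\eta),\qquad j=1,2.$$
Eliminating $\sigma(k)$, we get
$$v(\delta_1\tau_2-\delta_2\tau_1)-u(\delta_1-\delta_2)\tau_1\tau_2=O\big(\eta\max_j|d_j|\big).$$
Now $\tau_j=kd_j(1+O(D^2))$. With $X=\delta_1d_2-\delta_2d_1$ and $Y=(\delta_1-\delta_2)d_1d_2$, this becomes
$$Xv/k-Yu=O\big(\eta\max_j|d_j|+D^2|d_1d_2|\big).$$
By (15), the same bound holds for $|Y|$, which is at least $r|d_1d_2|$. Since $D^2=o(r)$ and $\beta\ge3$,
$$\min_j|\delta_j|\le C\min_j|d_j|\le C\eta/r\le Cr^\beta\sqrt{\log n}=o(r^2).\qquad\square$$
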